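\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Def}{\overset{\mathrm{def}}{=}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Near Collision in Optimal Velocity Follow-the-Leader Platoons: The Exact Rate Under Noise and an Energy Barrier Independent of Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how disturbances bring an optimal velocity follow-the-leader platoon close to collision. The vehicles may differ, and their optimal velocity functions are bounded, Lipschitz, strictly increasing and zero at zero gap. Consider a platoon of any fixed length whose leader keeps a constant positive speed below the top speed of every follower, and add independent white noises of any intensity to the accelerations. We prove that no collision occurs, and that a gap affected by the noise is below $\eps$ with long-run probability $\exp(-(\Gamma+o(1))/\eps)$, where $\Gamma$ is explicit. The smallest value of this gap up to time $T$ is almost surely asymptotic to $\Gamma/\log T$, and the control energy needed to reduce it to $\eps$ is asymptotic to $\Gamma/\eps$. For platoons made of finitely many vehicle types, we then construct a Hamiltonian. It shows that disturbances of total energy $E$, applied from equilibrium, leave every gap above $c/(1+E)$, with $c$ independent of the number of vehicles, even if the platoon is string unstable. Energy cannot be replaced by amplitude: for $N$ identical vehicles, disturbances of size $O(1/\log N)$ produce any fixed small gap.
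\end{abstract}

\section{Introduction and Related Works}

A car-following law that is meant to describe a driver, or to run on an automated vehicle, has to remain safe when it is executed imperfectly. One therefore wants to know how close disturbed vehicles come to each other, how often this happens, and whether matters get worse as the platoon grows.

We address these questions for the Optimal Velocity Follow-the-Leader (OVFL) model, which adds the relaxation term of \cite{bando} to a follow-the-leader term of the kind introduced in \cite{gazis}. The latter is singular at zero gap. Matin and Sowers \cite{MS} proved that the singularity keeps two undisturbed vehicles apart. They also proved that, under small noise, collision is asymptotically unlikely on time intervals that scale like the inverse square of the noise strength. Matin and Delle Monache \cite{MD} carried the deterministic boundary-layer analysis to a further follower, with perturbed platoons as their motivation, and asked for a broader Hamiltonian. For undisturbed followers, Gong and Keimer \cite{GK} proved well-posedness for any number of vehicles. Cao, Gong and Keimer \cite{CGK} obtained a lower bound on the gaps that is uniform in time and in the number of vehicles.

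Random perturbations have also been studied for other models. Brill \cite{brill} treated rear-end collisions as a ruin problem. Collision risk in linear platoons, whose gaps are Gaussian, is computed in \cite{SGM,PM}. Long-time results are known for a port-Hamiltonian model \cite{RTU} and for a follow-the-leader jump process \cite{BBI}. The growth of disturbances along a platoon is the subject of string stability \cite{WW,BJ,FS}. To our knowledge, the probability of a near collision has not been determined for the OVFL model, even for two vehicles, and no gap bound independent of the length is available when the followers are disturbed.

\textbf{Focus and Contribution.} Our first result, Theorem \ref{T:law}, determines the exponential rate of near collisions in a heterogeneous platoon of any fixed length, behind a leader of constant speed $\bar v$, under additive white noise of any intensity. Let vehicle $k$ have relaxation rate $\alpha_k$, follow-the-leader coefficient $\beta_k$, top speed $M_k>\bar v$ and noise intensity $\sigma_k$. The rate for the gap in front of vehicle $n$ is
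\begin{equation}\label{E:Gamma}
\Gamma_n=\frac{\beta_n}{\alpha_n}\,\theta_n,\qquad
\theta_n\Def\min_{0\le k<n}\frac{2M_k}{\nu_k^2+\nu_n^2},\qquad \nu_k\Def\frac{\sigma_k}{\alpha_k},
\end{equation}
where $M_0\Def\bar v$, $\nu_0\Def0$, and a ratio with zero denominator is $+\infty$. The same constant governs the closest approach over a long trip and the cost of steering the platoon to a near collision. It is set by vehicle $n$ and one other vehicle, which may be arbitrarily far ahead.

Our second result, Theorem \ref{T:barrier}, is uniform in the length of the platoon. For finitely many vehicle types and uniformly nondegenerate initial data and leader speed, the reciprocal of every gap is bounded by an affine function of the total disturbance energy. No stability condition is imposed, so the result covers platoons whose linearization amplifies disturbances exponentially in the vehicle index. The proof supplies a Hamiltonian for the whole platoon. Theorem \ref{T:amplitude} shows that no such bound holds in terms of the amplitude of the disturbances.

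Several ingredients come from elsewhere. The variable $v+\beta/h$ is the Lagrangian marker of the Aw--Rascle model \cite{AKMR}, and the corresponding integration of the singular term appears in \cite{GK,CGK}. Last-passage bounds, and decay rates set by a single bottleneck, are familiar from queues in series \cite{GW,ganesh}. Our Hamiltonian adapts the entropy extension of Chen, Levermore and Liu \cite{CLL}. That construction needs a stability condition, which the OVFL model may violate. Our observation is that the singularity always enforces this condition near collision, and that an entropy can be built which needs it only there.

Section \ref{S:model} sets up the forced model and shows that it is well posed. Section \ref{S:fixed} treats a fixed number of vehicles, and Section \ref{S:long} treats long platoons.

\section{Mathematical Model}\label{S:model}

The vehicles $n=0,\dots,N$ have positions $x_N<\dots<x_0$, velocities $v_n=\dot x_n$ and gaps $h_n\Def x_{n-1}-x_n$. A \emph{type} is a triple $(\alpha,\beta,V)$, where $\alpha,\beta>0$ and $V$ is a bounded, Lipschitz, strictly increasing function on $[0,\infty)$ with $V(0)=0$. An example is the function $V(h)=\tanh(h-2)+\tanh 2$ used in \cite{MD}. Vehicle $n\ge1$ has type $(\alpha_n,\beta_n,V_n)$ and top speed $M_n\Def V_n(\infty)$, and it obeys
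\begin{equation}\label{E:model}
dx_n=v_n\,dt,\qquad
dv_n=\Big\{\alpha_n\big(V_n(h_n)-v_n\big)+\beta_n\frac{v_{n-1}-v_n}{h_n^2}\Big\}dt+\alpha_n\,dF_n .
\end{equation}
The forcing $F_n$ is a continuous function with $F_n(0)=0$, and \eqref{E:model} is understood in integrated form. We put $F_0\Def0$. Unless stated otherwise, the leader satisfies
\[
v_0\equiv\bar v,\qquad 0<\bar v<\min_{1\le n\le N}M_n .
\]
The equilibrium is then $h_n=V_n^{-1}(\bar v)$, $v_n=\bar v$. The state $(h_n,v_n)_{1\le n\le N}$ starts from a deterministic point of $\mathcal D\Def((0,\infty)\times\RR)^N$. Velocities are not truncated, so the forcing can make them negative.

Given intensities $\sigma_n\ge0$, with $\nu_n=\sigma_n/\alpha_n$, we consider in particular
\[
\text{\emph{noise}: }\ F_n=\nu_nB_n,\qquad\qquad
\text{\emph{control}: }\ F_n(t)=\nu_n\int_0^tu_n(s)\,ds .
\]
Here the $B_n$ are independent standard Brownian motions and $u_n\in L^2$. The added acceleration is $\sigma_n\dot B_n$ or $\sigma_nu_n$, respectively. For an interval $I=[s,t]$ we write $|I|=t-s$ and $F(I)=F(t)-F(s)$.

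For $n\ge1$ we change variables to
\begin{equation}\label{E:variables}
w_n\Def v_n+\frac{\beta_n}{h_n},\qquad z_n\Def x_n+\frac{w_n}{\alpha_n},\qquad
p_n\Def\frac{\beta_n}{\alpha_nh_n}=z_n-x_n-\frac{v_n}{\alpha_n},
\end{equation}
and we set $z_0\Def x_0$, $p_0\Def0$. The gap $h_n$ is continuously differentiable, and the derivative of $\beta_n/h_n$ cancels the singular term in \eqref{E:model}. Hence
\begin{equation}\label{E:z}
dw_n=\alpha_n\big(V_n(h_n)-v_n\big)dt+\alpha_n\,dF_n,\qquad dz_n=V_n(h_n)\,dt+dF_n .
\end{equation}
One can view $z_n$ as a virtual position, with drift between $0$ and $M_n$, which is free to pass the vehicles ahead. The gap is small when $z_n$ is far ahead of $x_n$.

\begin{proposition}\label{P:wellposed}
For all continuous forcings, every continuous leader velocity and every initial state in $\mathcal D$, the system \eqref{E:model} has a unique solution on $[0,\infty)$. All gaps remain positive, and the solution depends continuously on the initial state.
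\end{proposition}
\begin{proof}
Suppose that $x_{n-1}\in C^1([0,\infty))$ is known. While $h_n>0$, the equations of vehicle $n$ are equivalent to
\[
\dot x_n=\alpha_n(z_n-x_n)-\beta_n/h_n,\qquad \tfrac{d}{dt}(z_n-F_n)=V_n(h_n).
\]
This is an ordinary differential equation for $(x_n,z_n-F_n)$, continuous in time and locally Lipschitz in the unknowns. On a bounded interval of existence $z_n$ is bounded, because $V_n$ is. Moreover
\[
\dot h_n=\beta_n/h_n-\alpha_nh_n+\big\{v_{n-1}-\alpha_n(z_n-x_{n-1})\big\},
\]
and the term in braces is bounded. So $h_n$ stays in a compact subset of $(0,\infty)$, and the solution is global. Induction on $n$ and the standard theorem on continuous dependence finish the proof.
\end{proof}

\section{Dynamics of a Fixed Number of Vehicles}\label{S:fixed}

\subsection{The Near-Collision Law}

In the control case, define the cost of reducing the $n$th gap to $\eps$ by
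\[
\mathcal E_n(\eps)\Def\inf\Big\{\frac12\sum_{j=1}^N\int_0^Tu_j^2\,dt\ :\ T>0,\ h_n(T)\le\eps\Big\}.
\]
Controls are extended by zero after time $T$.

\begin{theorem}\label{T:law}
Let $1\le n\le N$, assume that at least one of $\sigma_1,\dots,\sigma_n$ is positive, and let $\Gamma_n\in(0,\infty)$ be given by \eqref{E:Gamma}. The following hold for every initial state in $\mathcal D$.
\begin{enumerate}
\item[(i)] In the noise case, almost surely
\[
\lim_{T\to\infty}\ (\log T)\min_{0\le t\le T}h_n(t)=\Gamma_n .
\]
\item[(ii)] In the noise case,
\[
\lim_{\eps\searrow0}\eps\log\liminf_{t\to\infty}\PP\{h_n(t)\le\eps\}
=\lim_{\eps\searrow0}\eps\log\limsup_{t\to\infty}\PP\{h_n(t)\le\eps\}=-\Gamma_n .
\]
If all $\sigma_j$ are positive, the state has a unique stationary law $\pi$, its law converges to $\pi$ in total variation, and $\eps\log\pi\{h_n\le\eps\}\to-\Gamma_n$.
\item[(iii)] In the control case, $\lim_{\eps\searrow0}\eps\,\mathcal E_n(\eps)=\Gamma_n$.
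\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{A change of mechanism}]
For identical vehicles with a common noise intensity,
\[
\Gamma_1=\frac{2\alpha\beta\bar v}{\sigma^2},\qquad
\Gamma_n=\frac{\alpha\beta}{\sigma^2}\min\{2\bar v,M\}\quad(n\ge2).
\]
The proof exhibits an asymptotically optimal control. If $\bar v<M/2$, it only pushes vehicle $n$ forward. If $\bar v>M/2$ and $n\ge2$, it also brakes one of the followers ahead, with just the force that cancels that vehicle's top speed. For the function $V$ of \cite{MD}, the transition is at $\bar v\approx0.98$.
\end{remark}

\begin{remark}[\textbf{What the rate ignores}]
The constant $\Gamma_n$ depends on the functions $V_k$ only through the top speeds. In particular it does not involve the slopes that decide linear string stability. Inserting any number of noise-free OVFL vehicles with top speed above $\bar v$ leaves the rate of every original vehicle unchanged, because the new terms in \eqref{E:Gamma} are no smaller than the term $k=0$.
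\end{remark}

The proof follows four lemmas, of which the first three hold for all continuous forcings. In this section, $C$ and $c$ denote positive constants that may depend on the platoon, the initial state and the auxiliary parameters $\delta,\theta$. They depend neither on time nor on the path of the forcing.

\subsection{Boundedness of the Velocities}

Let $\underline\alpha\Def\min_j\alpha_j$. For integers $i\ge0$ and real $0\le s\le t$, define
\[
\omega_i\Def\max_j\sup_{I\subset[i,i+1]}|F_j(I)|,\qquad
\Omega_i\Def1+\sum_{l=0}^ie^{-\underline\alpha(i-l)}\omega_l,\qquad
\Omega(s,t)\Def\max_{\lfloor s\rfloor\le i\le\lfloor t\rfloor}\Omega_i .
\]
In the noise case the $\omega_l$ are identically distributed and have Gaussian tails. The weights in $\Omega_i$ have a bounded sum, so Jensen's inequality gives
\begin{equation}\label{E:Omega}
\sup_i\EE\,e^{\lambda\Omega_i}<\infty\qquad\text{for every }\lambda>0 .
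\end{equation}
Errors of size $\Omega$ will therefore not affect exponential rates.

\begin{lemma}\label{L:velocity}
For all $j$ and $t$ we have $|v_j(t)|\le C\,\Omega(t,t)$.
\end{lemma}
\begin{proof}
Let $\overline M=\max_jM_j$, $\overline\alpha=\max_j\alpha_j$ and $m_i=(\max_j|v_j(i)|-\overline M)_+$. We claim that on $[i,i+1]$
\[
|v_j(t)|\le U_j(t)\Def\overline M+e^{-\underline\alpha(t-i)}m_i+2j\,\overline\alpha\,\omega_i .
\]
This is true for $j=0$. Assume it for $j-1$, and put $r(t)=v_j(t)-\alpha_jF_j([i,t])$. The function $r$ is $C^1$, and it satisfies $|r-v_j|\le\overline\alpha\omega_i$ and $r(i)\le U_{j-1}(i)$. Whenever $r>U_{j-1}+\overline\alpha\omega_i$, we have $v_j>U_{j-1}\ge v_{j-1}$. The singular term is then negative, and
\[
\dot r\le\alpha_j(\overline M-U_{j-1})\le-\underline\alpha\,e^{-\underline\alpha(t-i)}m_i=\dot U_{j-1}.
\]
Thus $r\le U_{j-1}+\overline\alpha\omega_i$ on the whole interval, which gives $v_j\le U_j$. The bound $v_j\ge-U_j$ is symmetric, and the claim follows. At $t=i+1$ it yields $m_{i+1}\le e^{-\underline\alpha}m_i+2N\overline\alpha\omega_i$. Hence $m_i\le C\Omega_i$, and the claim implies the lemma.
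\end{proof}

\subsection{Boundary-Layer Estimates}

A vehicle with a large gap aims for almost its top speed, while a vehicle with a bounded gap has kept pace with its predecessor. Iterating this alternative bounds the distance travelled from below.

\begin{lemma}\label{L:progress}
Fix $\delta>0$. For $0\le k\le N$ and $0\le s\le t$ there are times $s\le t_0\le\dots\le t_k=t$ such that, with $I_j=[t_{j-1},t_j]$,
\[
x_k(t)-x_k(s)\ge\bar v(t_0-s)+\sum_{j=1}^k\big\{(M_j-\delta)|I_j|+F_j(I_j)\big\}-C\,\Omega(t_0,t).
\]
\end{lemma}
\begin{proof}
Choose $K\ge1$ with $V_j(K)\ge M_j-\delta$ for all $j\ge1$. We use induction on $k$, the case $k=0$ being trivial. Let $\tau$ be the last time in $[s,t]$ at which $h_k\le K$, and let $\tau=s$ if there is none. In both cases
\begin{equation}\label{E:before}
x_k(\tau)-x_k(s)\ge x_{k-1}(\tau)-x_{k-1}(s)-K .
\end{equation}
If $\tau<t$, then $h_k\ge K$ on $[\tau,t]$. On this interval Lemma \ref{L:velocity} gives $|z_k-x_k|\le(|v_k|+\beta_k)/\alpha_k\le C\Omega(\tau,t)$. Therefore, by \eqref{E:z},
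\begin{equation}\label{E:after}
x_k(t)-x_k(\tau)\ge(M_k-\delta)(t-\tau)+F_k([\tau,t])-C\,\Omega(\tau,t).
\end{equation}
This also holds if $\tau=t$. Set $t_{k-1}=\tau$, add \eqref{E:before} and \eqref{E:after}, and apply the induction hypothesis on $[s,\tau]$.
\end{proof}

\begin{lemma}\label{L:twosided}
Fix $n\ge1$ and $\delta>0$. For each $t\ge0$ there are times $0\le t_{-1}\le t_0\le\dots\le t_{n-1}=t$ such that, with $I_j=[t_{j-1},t_j]$,
\begin{equation}\label{E:upper}
p_n(t)\le\sum_{j=0}^{n-1}\big\{(F_n-F_j)(I_j)-(M_j-2\delta)|I_j|\big\}+C\,\Omega(t_{-1},t).
\end{equation}
Conversely, for all $0\le k<n$ and $0\le s\le t$,
\begin{equation}\label{E:lower}
p_n(t)\ge(F_n-F_k)([s,t])-M_k(t-s)-(z_k-z_n)(s)-C\,\Omega(t,t).
\end{equation}
\end{lemma}
\begin{proof}
Choose $\kappa\in(0,h_n(0)]$ with $V_n(\kappa)\le\delta$. If $h_n(t)\ge\kappa$, then \eqref{E:upper} holds with all times equal to $t$. Otherwise let $s=t_{-1}$ be the last time before $t$ at which $h_n=\kappa$. Since $h_n\le\kappa=h_n(s)$ on $[s,t]$,
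\[
z_n(t)-z_n(s)\le\delta(t-s)+F_n([s,t]),\qquad x_n(t)-x_n(s)\ge x_{n-1}(t)-x_{n-1}(s).
\]
Also $p_n(s)=\beta_n/(\alpha_n\kappa)$. By \eqref{E:variables} and Lemma \ref{L:velocity},
\[
p_n(t)\le\delta(t-s)+F_n([s,t])-\big(x_{n-1}(t)-x_{n-1}(s)\big)+C\,\Omega(s,t).
\]
Lemma \ref{L:progress} with $k=n-1$ now gives \eqref{E:upper}.

For the converse, note that $x_n<x_k\le z_k+C\Omega(t,t)$ at time $t$, because $p_k\ge0$. Hence $p_n(t)\ge(z_n-z_k)(t)-C\Omega(t,t)$. The drift of $z_n$ is nonnegative and the drift of $z_k$ is at most $M_k$, which proves \eqref{E:lower}.
\end{proof}

\begin{lemma}\label{L:moments}
Consider the noise case. For every $n\ge1$ and $0<\theta<\theta_n\le\infty$,
\[
\sup_{i\ge0}\ \EE\exp\Big(\theta\sup_{i\le t<i+1}p_n(t)\Big)<\infty .
\]
Moreover, $\sup_{t\ge0}\EE\exp\big(c\,(x_0-x_N)(t)\big)<\infty$ for some $c>0$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ and $q>1$ such that $q\theta(\nu_n^2+\nu_j^2)<2(M_j-2\delta)$ for all $j<n$. Let $t\in[i,i+1)$, and replace each time in \eqref{E:upper} by its integer part. Since $1+\omega_l\le\Omega_l$, this only changes the constant $C$.

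The rounded intervals are consecutive and end at $i$. They are therefore determined by their lengths $\ell=(\ell_0,\dots,\ell_{n-1})$, which are nonnegative integers with sum $|\ell|\le i$. For deterministic $\ell$, let $S_\ell$ be the corresponding sum in \eqref{E:upper}. Its terms are independent Gaussian variables, so
\[
\big(\EE e^{q\theta S_\ell}\big)^{1/q}
=\exp\Big(\theta\sum_{j<n}\ell_j\Big\{\frac{q\theta}2(\nu_n^2+\nu_j^2)-(M_j-2\delta)\Big\}\Big)\le e^{-c|\ell|}.
\]
We bound the maximum over $\ell$ by a sum, and use H\"older's inequality with the conjugate exponent $q'$. By \eqref{E:Omega},
\[
\EE\exp\Big(\theta\sup_{i\le t<i+1}p_n(t)\Big)
\le\sum_{|\ell|\le i}e^{-c|\ell|}\big(\EE e^{q'\theta C\Omega(i-|\ell|,i)}\big)^{1/q'}
\le C\sum_\ell(1+|\ell|)e^{-c|\ell|}<\infty .
\]

For the second assertion, take $\delta<\min_{j\ge1}M_j-\bar v$. Lemma \ref{L:progress} with $k=N$ and $s=0$ gives
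\[
(x_0-x_N)(t)\le\sum_{j=1}^N\big\{-F_j(I_j)-(M_j-\bar v-\delta)|I_j|\big\}+C\,\Omega(t_0,t).
\]
All the drifts are negative, so the same argument applies with a small exponent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:law}]
Recall that $h_n\le\eps$ means $p_n\ge\beta_n/(\alpha_n\eps)$. Let $k$ attain the minimum in \eqref{E:Gamma} and put $\rho^2=\nu_k^2+\nu_n^2>0$, so that $\theta_n\rho^2=2M_k$.

\emph{Upper bounds on $p_n$.} For $\theta<\theta_n$, Lemma \ref{L:moments} gives $\PP\{\sup_{[i,i+1)}p_n\ge R\}\le Ce^{-\theta R}$, uniformly in $i$. Letting $\theta\nearrow\theta_n$ proves the upper bound in (ii). By the Borel--Cantelli lemma, it also proves that almost surely
\begin{equation}\label{E:limsup}
\limsup_{T\to\infty}\ (\log T)^{-1}\max_{[0,T]}p_n\le1/\theta_n .
\end{equation}

\emph{Lower bounds on $p_n$.} Fix $\delta\in(0,\frac12)$. For an integer $R\ge1$ let $L=R/M_k$. With $C$ as in \eqref{E:lower}, define for $s\ge0$
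\[
\begin{gathered}
A_s=\{(F_n-F_k)([s,s+L])\ge2R\},\\
G_s=\{(z_k-z_n)(s)\le\delta R\},\qquad
G_s'=\{C\,\Omega(s+L,s+L)\le\delta R\}.
\end{gathered}
\]
On $A_s\cap G_s\cap G_s'$ we have $p_n(s+L)\ge(1-2\delta)R$, by \eqref{E:lower}. The increment in $A_s$ is a centered Gaussian variable with variance $\rho^2L$, so
\[
P_R\Def\PP(A_s)=\exp\Big(-\frac{4R^2}{2\rho^2L}+o(R)\Big)=e^{-\theta_nR+o(R)} .
\]
We have $(z_k-z_n)(s)\le(x_0-x_N)(s)+p_k(s)+C\Omega(s,s)$. Thus Lemma \ref{L:moments} and \eqref{E:Omega} show that $G_s$ fails with probability at most $Ce^{-cR}$. The event $G_s$ depends only on the noise up to time $s$, so it is independent of $A_s$. By \eqref{E:Omega}, $G'_s$ fails with probability at most $Ce^{-(\theta_n+1)R}$. Consequently, uniformly in $s$,
\begin{equation}\label{E:spoiled}
\PP\big(A_s\setminus(G_s\cap G_s')\big)\le CP_R\,e^{-cR}.
\end{equation}
For large $R$ and all $t\ge L$ we get $\PP\{p_n(t)\ge(1-2\delta)R\}\ge P_R/2$. Since $\delta$ is arbitrary, the lower bound in (ii) follows.

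Next let $J=\lceil R/P_R\rceil$. The events $A_0,A_L,\dots,A_{(J-1)L}$ are independent, so the probability that none occurs is at most $e^{-R}$. By \eqref{E:spoiled}, the probability that one of them occurs without the corresponding $G_s\cap G'_s$ is at most $C(R+1)e^{-cR}$. Both bounds are summable in $R$. Hence, almost surely, for all large $R$,
\[
\max_{[0,JL]}p_n\ge(1-2\delta)R,\qquad\text{where }JL=e^{\theta_nR+o(R)} .
\]
The running maximum is monotone and $\delta$ is arbitrary. Together with \eqref{E:limsup}, this proves (i).

\emph{The stationary law.} By Lemmas \ref{L:velocity} and \ref{L:moments}, the laws of the state at times $t\ge0$ are tight in $\mathcal D$. By Proposition \ref{P:wellposed}, the state is a Feller Markov process. The Krylov--Bogoliubov theorem then provides a stationary law. We use Doob's theorem in the following form \cite{DZ,KS}: if a stationary law exists and the time-one transition probabilities are mutually equivalent, then it is unique and attracts every initial state in total variation.

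Assume that all $\sigma_j>0$, and compare \eqref{E:model} on $[0,1]$ with the free system $dx_j=v_jdt$, $dv_j=\sigma_jdB_j$. By Girsanov's theorem, the two laws are equivalent on the set of paths that stay in any given compact subset of $\mathcal D$. Exhausting $\mathcal D$, we find that the law of \eqref{E:model} is equivalent to the free law restricted to collision-free paths.

The free state at time one has an everywhere positive Gaussian density. Conditionally on this state, the velocity path is Gaussian, and its support consists of all continuous paths with the prescribed end values and integrals. If the end state is in $\mathcal D$, the collision-free paths form a relatively open subset of this support. This subset is nonempty, since there are positive $C^1$ functions $h_j$ with any prescribed positive end values and any end slopes. Thus every time-one transition probability is equivalent to Lebesgue measure on $\mathcal D$. Doob's theorem applies, and the tail of $\pi$ follows from the first part of (ii).

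\emph{The control problem.} Let $u$ have energy $E=\frac12\sum_j\int u_j^2$, and put $u_0=0$. The Cauchy--Schwarz inequality gives $\Omega_i\le C(1+\sqrt E)$. For $\theta<\theta_n$, choose $\delta>0$ with $\theta(\nu_n^2+\nu_j^2)\le2(M_j-2\delta)$ for all $j<n$. By Young's inequality,
\[
\theta\,(F_n-F_j)(I_j)\le\frac12\int_{I_j}(u_n^2+u_j^2)\,dt+\theta(M_j-2\delta)|I_j| .
\]
The intervals $I_j$ do not overlap, so \eqref{E:upper} gives $\theta p_n(t)\le E+C(1+\sqrt E)$ for all $t$. Hence $\liminf_{\eps\searrow0}\eps\,\mathcal E_n(\eps)\ge\Gamma_n$.

Conversely, take $u_n=\theta_n\nu_n$ and $u_k=-\theta_n\nu_k$ on $[0,T]$, with all other controls zero. Then $(F_n-F_k)([0,T])=2M_kT$, and the $\Omega_i$ are bounded independently of $T$. So \eqref{E:lower} with $s=0$ gives $p_n(T)\ge M_kT-C$. The energy is $\frac12\theta_n^2\rho^2T=\theta_nM_kT$. Therefore $\mathcal E_n(\eps)\le\Gamma_n/\eps+C$, which proves (iii).
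\end{proof}

\section{Dynamics of Long Platoons}\label{S:long}

\subsection{Hamiltonian and a Uniform Energy Barrier}

The constants of Section \ref{S:fixed} depend on $N$, and linear theory suggests that long platoons are fragile. For identical vehicles with equilibrium gap $\bar h$ and $V'(\bar h)>\alpha/2+\beta/\bar h^2$, the linearized response to a disturbance grows exponentially along the platoon \cite{WW}. The main result of this section shows that this amplification does not change the order of the energy needed for a near collision. When $F_n$ is absolutely continuous, we write $f_n\Def\alpha_n\dot F_n$ for the added acceleration.

\begin{theorem}\label{T:barrier}
Fix a finite list of types and a number $\varrho\in(0,1)$. There are constants $C,\eps_\circ>0$, depending only on these data, with the following property. Take any $N$, any sequence of $N$ types from the list, any continuous leader velocity with $v_0(t)\ge\varrho$, and any initial state with
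\[
h_n(0)\ge\varrho,\qquad\varrho\le v_n(0)\le1/\varrho\qquad(1\le n\le N).
\]
\begin{enumerate}
\item[(a)] For locally square integrable disturbances $f_j$, for all $n\ge1$ and $t\ge0$,
\[
\frac1{h_n(t)}\le C\big(1+E(t)\big),\qquad E(t)\Def\sum_{j=1}^N\int_0^tf_j(s)^2\,ds .
\]
\item[(b)] In the noise case, for all $n\ge1$ and $T>0$,
\[
\frac1T\int_0^T\PP\{h_n(t)\le\eps_\circ\}\,dt\le C\sum_{j=1}^n\sigma_j^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The order of the bound in (a) is optimal. Indeed, start identical vehicles, with a common $\sigma>0$, at equilibrium. Acting on vehicle $n$ alone shows that $\mathcal E_n(\eps)\le\mathcal E_1(\eps)$. Theorems \ref{T:law} and \ref{T:barrier} therefore give $c/\eps\le\mathcal E_n(\eps)\le C/\eps$ for all small $\eps$, uniformly in $n$ and $N$.
\end{remark}

We first construct the Hamiltonian. Until the end of the proof, constants depend only on the list and on $\varrho$. For a type $(\alpha,\beta,V)$, put
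\[
W(h)\Def V(h)+\beta/h .
\]
We use $(h,w)$ as coordinates, so that $v=w-\beta/h$. By \eqref{E:z}, the drift of $w$ is $\alpha(W(h)-w)$.

Choose $w_\circ\in(0,\varrho]$ with $w_\circ\le\inf W$ for all types. Then choose $b>0$ with $\beta/b\le w_\circ/2$ for all types. Finally choose a speed $\mu\in(0,w_\circ/2]$ so small that, for each type, $h_*\Def V^{-1}(\mu)$ and $w_*\Def W(h_*)$ satisfy $h_*\le b$, $w_*\ge(1+\beta)/\varrho$, and
\begin{equation}\label{E:W}
W(h)-W(h')\ge h'-h\quad(0<h\le h'\le h_*),\qquad\quad W(h)\le w_*\quad(h\ge h_*).
\end{equation}
This is where the singularity is used. Since $V$ is Lipschitz, $W'\le-1$ almost everywhere near zero. Also $W(0+)=\infty$, $W$ is bounded outside every neighborhood of zero, and $h_*\to0$ as $\mu\to0$. So such a $\mu$ exists.

We need two reference gaps. Let $a(w)\Def\beta/(w-\mu)_+\in(0,\infty]$, so that $v<\mu$ if and only if $h<a(w)$. For $w\ge w_*$, let $e(w)$ be the solution of $W(e)=w$ in $(0,h_*]$. Since $e=\beta/(w-V(e))$ and $V(e)\le\mu$,
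\[
e(w)\le a(w)\le h_*\quad\text{for }w\ge w_*,\qquad\text{with equalities at }w=w_* .
\]
With $\chi(s)\Def\min\{1,b^2/s^2\}$, define
\begin{equation}\label{E:H}
\begin{aligned}
H(h,w)&\Def\int_h^\infty\chi(s)\Big(\mu-w+\frac\beta s\Big)_+ds
+\int_{w_*}^{\max\{w,w_*\}}\big(a(r)-e(r)\big)\,dr+\frac{(w_\circ-w)_+^2}{2\alpha},\\
\Phi(v)&\Def\tfrac12(\mu-v)_+^2 .
\end{aligned}
\end{equation}
The function $H$ is nonnegative, and it vanishes when $v\ge\mu$ and $w_\circ\le w\le w_*$. Oscillations inside this region are invisible to it. The function $H$ depends on the type, but $\Phi$ is the same for all types.

\begin{lemma}\label{L:H}
The function $H$ is $C^1$ on $(0,\infty)\times\RR$, and $\partial_wH$ is Lipschitz in $w$, uniformly in $h$. There is $c>0$ such that, for all $(h,w)$ and all $v'\in\RR$,
\begin{equation}\label{E:dissipation}
(v'-v)\,\partial_hH+\alpha\big(W(h)-w\big)\partial_wH\le\Phi(v')-\Phi(v)-c\,(\partial_wH)^2 .
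\end{equation}
\end{lemma}
\begin{proof}
Write $a=a(w)$ and $e=e(w)$. Differentiating \eqref{E:H} gives
\[
\partial_hH=\chi(h)\Phi'(v),\qquad\partial_wH=D-\frac{(w_\circ-w)_+}\alpha,\qquad
D\Def(a-e)\mathbf 1_{\{w>w_*\}}-\int_h^{\max\{h,a\}}\chi(s)\,ds .
\]
We have $\int_s^{s'}\chi\le b^2(1/s-1/s')$ for $s\le s'$, and $1/a=(w-\mu)_+/\beta$. Moreover, $a$ and $e$ are Lipschitz on $[w_*,\infty)$, the latter by \eqref{E:W}, and they agree at $w_*$. This proves the regularity statements.

The main point is that, with $\Lambda\Def\max\{1,b^2/\beta\}$,
\begin{equation}\label{E:sector}
D=\lambda\,\big(w-W(h)\big)\qquad\text{for some }\lambda=\lambda(h,w)\in[0,\Lambda].
\end{equation}

Suppose first that $w>w_*$. Then $\chi=1$ on $(0,a]$, so $D=\min\{h,a\}-e$. If $h\le a$, then by \eqref{E:W} the number $w-W(h)=W(e)-W(h)$ has the sign of $D=h-e$ and at least its modulus. If $h>a$, then \eqref{E:W} gives $W(h)\le W(a)$, and hence
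\[
0\le D=a-e\le W(e)-W(a)\le w-W(h).
\]

Suppose next that $w\le w_*$, so that $a\ge h_*$. If $h>a$, then $D=0$. If $h_*\le h\le a$, then $V(h)\ge\mu$ and $\beta/a\ge w-\mu$, so
\[
0\le-D\le b^2\Big(\frac1h-\frac1a\Big)\le\frac{b^2}\beta\Big(\frac\beta h+\mu-w\Big)\le\Lambda\big(W(h)-w\big).
\]
If $h<h_*$, we split the integral at $h_*$ and use the previous bound together with \eqref{E:W}:
\[
0\le-D\le(h_*-h)+\Lambda\big(W(h_*)-w\big)\le\Lambda\big(W(h)-w\big).
\]
This proves \eqref{E:sector}. Since $W\ge w_\circ$, it follows that
\begin{equation}\label{E:wpart}
\alpha\big(W(h)-w\big)\partial_wH\le-\frac\alpha\Lambda D^2-(w_\circ-w)_+^2 .
\end{equation}

For the other term, $\Phi$ is convex and nonnegative, so
\[
(v'-v)\,\partial_hH\le\chi(h)\big(\Phi(v')-\Phi(v)\big)\le\Phi(v')-\Phi(v)+\big(1-\chi(h)\big)\Phi(v).
\]
If $\chi(h)<1$, then $h>b$ and $\mu-v=\mu+\beta/h-w\le w_\circ-w$. The last term is therefore at most $\frac12(w_\circ-w)_+^2$. Adding \eqref{E:wpart} and using $(\partial_wH)^2\le2D^2+2(w_\circ-w)_+^2/\alpha^2$ gives \eqref{E:dissipation}.
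\end{proof}

\begin{proof}[Proof of Theorem \ref{T:barrier}]
Let $H_j$ be the function \eqref{E:H} for the type of vehicle $j$, and put
\[
\mathcal H_n(t)\Def\sum_{j=1}^nH_j\big(h_j(t),w_j(t)\big).
\]
Initially $v_j\ge\mu$ and $w_\circ\le w_j\le w_*$, so $\mathcal H_n(0)=0$. Also $\Phi(v_0)\equiv0$.

(a) Apply \eqref{E:dissipation} to vehicle $j$ with $v'=v_{j-1}$, and use $f_j\partial_wH_j-c(\partial_wH_j)^2\le f_j^2/(4c)$. The terms $\Phi$ telescope, so almost everywhere
\[
\dot{\mathcal H}_n+\Phi(v_n)\le C\sum_{j=1}^nf_j^2 .
\]
As $\mathcal H_n\ge0$, we obtain for every $n$
\begin{equation}\label{E:flux}
\int_0^t\Phi(v_n)\,ds\le CE(t).
\end{equation}

Next we bound $w_n$ from above. Choose $w^\dagger$ so large that, for each type, $w^\dagger\ge w_*$ and the inequality $v+\beta/h\ge w^\dagger$ forces either $V(h)\le\mu/2$ or $v\ge V(\infty)+\mu$. Since $\mu-v\le\mu/4+2\Phi(v)/\mu$, both alternatives imply
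\begin{equation}\label{E:drift}
V(h)-v\le-\frac\mu4+\frac2\mu\Phi(v)\qquad\text{whenever }w\ge w^\dagger .
\end{equation}
We also have $f_n\le\alpha_n\mu/4+f_n^2/(\alpha_n\mu)$. By \eqref{E:z}, it follows that $\dot w_n\le C(\Phi(v_n)+f_n^2)$ almost everywhere on $\{w_n\ge w^\dagger\}$. With \eqref{E:flux} and $w_n(0)\le w^\dagger$, this gives
\begin{equation}\label{E:wbound}
w_n(t)\le w^\dagger+CE(t).
\end{equation}

Finally we bound $v_n$ from below. Let $\underline\alpha$ be the smallest $\alpha$ in the list, and put
\[
y(t)\Def\int_0^te^{-\underline\alpha(t-s)}\max_j|f_j(s)|\,ds\le C\sqrt{E(t)} .
\]
We claim that $v_n\ge-y$ for all $n$. This holds for $n=0$, and for every $n$ at time zero. Assume it for $n-1$. On the set where $v_n<-y$, the singular term in \eqref{E:model} is positive, so there
\[
\dot v_n\ge\underline\alpha\,y-\max_j|f_j|=-\dot y\quad\text{almost everywhere}.
\]
Hence $v_n+y$ cannot become negative, and the claim follows. Together with \eqref{E:wbound} it gives $\beta_n/h_n=w_n-v_n\le C(1+E(t))$.

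(b) Now $dw_j=\alpha_j(W_j(h_j)-w_j)dt+\sigma_jdB_j$, while $h_j$ is $C^1$ in time. Let $\tau$ be the minimum of $T$ and the exit time of the state from a large compact subset of $\mathcal D$. Mollify each $H_j$ in $w$ and apply It\^o's formula up to $\tau$. By Lemma \ref{L:H}, the second $w$-derivatives of the mollified functions are bounded by $C$, and their values and first derivatives converge locally uniformly. Taking expectations, removing the mollification and using \eqref{E:dissipation}, we obtain
\begin{equation}\label{E:noisyflux}
\EE\int_0^\tau\Phi(v_n)\,dt\le CT\sum_{j=1}^n\sigma_j^2 .
\end{equation}
Let $g\in C^2(\RR)$ vanish on $(-\infty,w^\dagger]$, with $0\le g'\le1$, $|g''|\le2$, and $g'=1$ on $[w^\dagger+1,\infty)$. It\^o's formula and \eqref{E:drift} give
\begin{equation}\label{E:g}
0\le\EE g(w_n(\tau))\le\EE\int_0^\tau\Big\{-\frac{\alpha_n\mu}4\mathbf 1_{\{w_n\ge w^\dagger+1\}}+\frac{2\alpha_n}\mu\Phi(v_n)+\sigma_n^2\Big\}dt .
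\end{equation}
Let $\eps_\circ$ be the minimum of $\beta/(w^\dagger+1)$ over the list. If $h_n\le\eps_\circ$, then either $w_n\ge w^\dagger+1$, or $v_n\le0$ and hence $\Phi(v_n)\ge\mu^2/2$. So \eqref{E:noisyflux} and \eqref{E:g} imply
\[
\EE\int_0^\tau\mathbf 1_{\{h_n\le\eps_\circ\}}\,dt\le CT\sum_{j=1}^n\sigma_j^2 .
\]
By Proposition \ref{P:wellposed}, $\tau\nearrow T$ as the compact set exhausts $\mathcal D$. This proves (b).
\end{proof}

\subsection{Controlling the Gaps by Small Disturbances}

It is natural to ask whether a small bound on each $|f_n(t)|$ also keeps the gaps uniformly positive. It does not, for any type of vehicle.

\begin{theorem}\label{T:amplitude}
Consider identical vehicles that start at equilibrium behind a leader of constant speed $\bar v$. Let $0<\eps<\bar h\Def V^{-1}(\bar v)$. There is a constant $C_\eps$, independent of $N$, such that for all large $N$ some continuous disturbances with
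\[
\sup_{n,t}|f_n(t)|\le C_\eps/\log N
\]
reduce one of the gaps to $\eps$.
\end{theorem}
\begin{proof}
We prescribe the trajectories and read off the disturbances from \eqref{E:model}. Let $J$ be the largest integer with $2^{J+1}\le N$, and put $K=2^J$. For $0\le i\le J$ and $\zeta=(\xi,\tau)\in\RR^2$, define
\[
g_i\Def\bar h-\frac iJ(\bar h-\eps),\qquad A_i(\zeta)\Def V(g_i)(\tau-2)-g_i(\xi-2).
\]
The affine function $A_i$ describes the uniform flow with gap $g_i$. Let $\zeta_\circ=(2,2)$, and let $\psi$ be a smooth function equal to one for $|\zeta|\le1$ and to zero for $|\zeta|\ge2$. Set
\[
X\Def A_0+\sum_{i=1}^J\psi\big(2^i(\zeta-\zeta_\circ)\big)(A_i-A_{i-1}).
\]
Then $X=A_0$ for $|\zeta-\zeta_\circ|\ge1$, and $X=A_J$ for $|\zeta-\zeta_\circ|\le1/K$. On the annulus $2^{-i}\le|\zeta-\zeta_\circ|\le2^{1-i}$ we have
\[
X=A_{i-1}+\psi\big(2^i(\zeta-\zeta_\circ)\big)(A_i-A_{i-1}).
\]
The function $A_i-A_{i-1}$ vanishes at $\zeta_\circ$ and has gradient $O(1/J)$. So on this annulus $|\nabla X-\nabla A_{i-1}|\le C/J$ and $|\nabla^2X|\le C2^i/J$. For large $J$ it follows that, on all of $\RR^2$,
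\[
-\partial_\xi X\ge\eps/2,\qquad|\partial_\tau X-V(-\partial_\xi X)|\le C/J,\qquad|\nabla^2X|\le CK/J .
\]

Define $x_n(t)=KX(n/K,t/K)$ for $0\le n\le2K$, and leave any later vehicles undisturbed. The leader has speed $\bar v$, and the initial state is the equilibrium. The gap $h_n(t)$ is the average of $-\partial_\xi X(\cdot,t/K)$ over $[(n-1)/K,n/K]$, and $v_n(t)=\partial_\tau X(n/K,t/K)$. Therefore
\[
h_n\ge\eps/2,\qquad|V(h_n)-v_n|+|v_{n-1}-v_n|+|\dot v_n|\le C/J .
\]
These trajectories solve \eqref{E:model} with $f_n=\dot v_n-\alpha(V(h_n)-v_n)-\beta(v_{n-1}-v_n)/h_n^2$, and $|f_n|\le C_\eps/J$. Finally, $h_{2K}(2K)=g_J=\eps$.
\end{proof}

\section{Conclusions and Future Works}

For an OVFL platoon of fixed length behind a steady leader, the explicit constant \eqref{E:Gamma} gives the frequency of near collisions under additive white noise, the closest approach over a long trip, and the cost of provoking a near collision. For long platoons, the Hamiltonian \eqref{E:H} keeps this cost of order $1/\eps$ whether or not the platoon is string stable, while a bound on the amplitude of the disturbances gives no uniform protection. The Hamiltonian addresses the boundedness part of the question raised in \cite{MD}. It vanishes on a whole region and says nothing about convergence to equilibrium.

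Two questions remain open. Theorem \ref{T:law} lets $\eps$ tend to zero for a fixed vehicle, and we have not identified the asymptotics of $\eps\inf_n\mathcal E_n(\eps)$ beyond upper and lower bounds. Theorem \ref{T:barrier}(b) is informative only while the total noise power $\sum_{j\le n}\sigma_j^2$ is small, and we do not know whether the stationary tail of $1/h_n$ is bounded uniformly in $n$ when every vehicle carries noise of a fixed intensity.

\end{document}
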